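# A SHORT PROOF OF ANDERSEN'S LEMMA ON PRIMAL AND DUAL INFEASIBILITY CERTIFICATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andersen [*SIAM J. Optim.*, 11 (2000), pp. 380–388] studied the homogeneous model for a convex optimization problem whose functions are differentiable on all of $R^n$. For an asymptotic solution with a positive limiting gap variable, he gave one test for primal infeasibility and one for dual infeasibility, under a side condition on the gradient of the objective. In this note both tests are derived from a single inequality containing a free parameter. The dual test is obtained when the parameter is zero, and the primal test when it tends to infinity. The side condition is not needed, and it holds automatically for such solutions. As a consequence, Andersen's results for convex quadratic and quadratically constrained problems follow in a few lines.

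**Key words.** convex programming, homogeneous model, infeasibility certificate

**AMS subject classifications.** 90C25, 90C20

## 1. Introduction.

A method for convex optimization should be able to report that a problem is infeasible, and whether the fault lies with the primal or with the dual. For linear problems the homogeneous model of Goldman and Tucker [4] supplies this information. Andersen and Ye [2] extended the model to monotone complementarity problems, and hence to the optimality conditions of differentiable convex problems. Their model signals infeasibility through a positive variable $\kappa$, which by itself does not distinguish the primal from the dual.

Andersen [1, Lemma 2.3] made the distinction by splitting $\kappa$ into a constraint term and an objective term. Provided that a scaled gradient of the objective tends to zero, a positive upper limit of the first term shows primal infeasibility, and one of the second shows dual infeasibility. His proof consists of two separate arguments by contradiction. The quadratically constrained case [1, Lemma 3.1], where the gradient condition is not assumed, is given a second and longer proof. More recently, primal and dual certificates have been separated by O'Donoghue [5, section 4.2.1] for quadratic objectives with linear conic constraints, and by Banjac [3, section 3.3] for a different embedding built from perspective functions. Vielma, Anderson, and Huchette [7, Theorem 4] treat exact primal and dual rays in a general duality scheme. These works address other settings, and we know of no other proof of Andersen's lemma.

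The purpose of this note is to replace the arguments of [1] by one direct estimate. As in [1], the only tool is the tangent inequality for a convex function. The new step is to evaluate the tangent plane of the objective at $tw$ and those of the constraints at $w$. With suitable weights, the terms linear in $w$ then add up to a multiple of a residual of the model, so the gradient of the objective never has to be estimated on its own.

Section 2 recalls the model and proves the main lemma. Section 3 deduces the quadratically constrained and quadratic cases from it.

## 2. The homogeneous model for a convex problem.

Let $c:R^n\to R$ be convex, let the components of $a:R^n\to R^m$ be concave, and let all these functions be differentiable. Gradients are row vectors, and $\nabla a$ is the $m\times n$ Jacobian. The primal problem is

$$
\text{minimize } c(x)\quad\text{subject to } a(x)\ge 0. \tag{2.1}
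$$

With $L(x,y):=c(x)-y^Ta(x)$, its Wolfe dual [8] is

$$
\text{maximize } L(x,y)\quad\text{subject to } \nabla_xL(x,y)=0,\quad y\ge 0. \tag{2.2}
$$

The homogeneous model for this pair [1, 2] has the constraints

$$
\begin{aligned}
\tau\nabla_xL(x/\tau,y/\tau)&=0,\\
\tau a(x/\tau)&=z,\\
-\nabla_xL(x/\tau,y/\tau)x-y^Ta(x/\tau)&=\kappa,\\
z,\tau,y,\kappa&\ge 0.
\end{aligned} \tag{2.3}
$$

Since (2.3) is undefined at $\tau=0$, it is solved in a limiting sense. By an *asymptotic solution* we mean a convergent sequence

$$
(x^k,z^k,\tau^k,y^k,\kappa^k)\to(x^*,z^*,\tau^*,y^*,\kappa^*)
$$

with $z^k,y^k\ge0$ and $\tau^k,\kappa^k>0$, along which the residuals of the three equations tend to zero. These are conditions (2.5) and (2.6) of [1], both of which are used in the proof given there.

Put $u^k:=x^k/\tau^k$ and

$$
\begin{aligned}
r^k&:=\tau^k\nabla c(u^k)-(y^k)^T\nabla a(u^k),\\
p^k&:=(y^k)^T\big(\nabla a(u^k)u^k-a(u^k)\big),\\
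d^k&:=-\nabla c(u^k)x^k.
\end{aligned}
$$

In this notation, the conditions on the residuals read

$$
r^k\to0,\qquad \tau^ka(u^k)\to z^*,\qquad p^k+d^k\to\kappa^*. \tag{2.4}
$$

The definitions give $r^kx^k+\tau^k(y^k)^Ta(u^k)+\tau^k(p^k+d^k)=0$, and passing to the limit yields the known complementarity relation $(y^*)^Tz^*+\tau^*\kappa^*=0$. Hence $\kappa^*>0$ forces $\tau^*=0$.

Andersen's two tests [1, (2.8) and (2.9)] are $p^*>0$ and $d^*>0$, where

$$
p^*:=\limsup_{k\to\infty}p^k,\qquad d^*:=\limsup_{k\to\infty}d^k.
$$

The last sentence of the following lemma is [1, Lemma 2.3] with two hypotheses removed: maximal complementarity of the limit, and the side condition

$$
\tau^k\nabla c(u^k)\to0. \tag{2.5}
$$

**Lemma 2.1.** *For any asymptotic solution of* (2.3) *with $\kappa^*>0$, the numbers $p^*$ and $d^*$ are finite, and*

$$
(y^*)^Ta(w)\le-p^*,\qquad \nabla_xL(w,v)x^*\le-d^*\qquad \forall\, w\in R^n,\ v\in R^m_+. \tag{2.6}
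$$

*At least one of $p^*$ and $d^*$ is positive, the primal problem* (2.1) *is infeasible if $p^*>0$, and the dual problem* (2.2) *is infeasible if $d^*>0$.*

*Proof.* Fix $w\in R^n$, $v\in R^m_+$, and $t\ge0$, and omit the index $k$. The tangent planes of $c$ and $a$ at $u$ give

$$
\begin{aligned}
\tau c(tw)-ty^Ta(w)
&\ge\tau\big[c(u)+\nabla c(u)(tw-u)\big]-ty^T\big[a(u)+\nabla a(u)(w-u)\big]\\
&=\tau c(u)+d+tp+t\,rw,
\end{aligned}
$$

and the tangent plane of the convex function $L(\cdot,v)$ at $w$ gives

$$
\tau c(u)-\tau v^Ta(u)\ge\tau L(w,v)+\nabla_xL(w,v)(x-\tau w).
$$

Add the two inequalities, so that $\tau c(u)$ cancels. Since $\tau\to0$, $r\to0$, and $\tau v^Ta(u)\to v^Tz^*\ge0$, we obtain

$$
\limsup_{k\to\infty}\,(d^k+tp^k)\le-t\,(y^*)^Ta(w)-\nabla_xL(w,v)x^*. \tag{2.7}
$$

For $t=0$ this is the second inequality in (2.6). For $t>1$ the left side equals $\kappa^*+(t-1)p^*$ by (2.4), so dividing by $t$ and letting $t\to\infty$ gives the first.

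Thus $p^*,d^*<\infty$, while $p^*+d^*\ge\kappa^*>0$ by (2.4). Both numbers are therefore finite, and one is positive. Finally, by (2.6), $p^*>0$ excludes $a(w)\ge0$, and $d^*>0$ excludes $\nabla_xL(w,v)=0$ with $v\ge 0$. □

The inequalities (2.6) also identify the certificates. The vector $y^*$ combines the primal constraints, and $x^*$ the dual equations, into a single relation that is violated everywhere by the margin $p^*$ or $d^*$ when that number is positive.

The case $t=0$ above is a condensed form of Andersen's dual argument, with Wolfe's weak duality step [8] applied to $L$ as a whole. The tangent inequality for $a$ is the one in his primal argument. Used alone, it leaves the term $y^T\nabla a(u)w$, and (2.5) is assumed in [1] to dispose of that term. Here it is absorbed into $t\,rw$.

Although (2.5) is not needed anywhere in this note, we record that it always holds when $\kappa^*>0$. The argument is the familiar one showing that the conjugate of a finite convex function grows superlinearly; compare [6, Corollary 13.3.1].

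**Corollary 2.2.** *Every asymptotic solution of* (2.3) *with $\kappa^*>0$ satisfies* (2.5).

*Proof.* The tangent planes of $c$ at $u$ and at $0$ give, for every $w$,

$$
\tau\nabla c(u)w\le\tau c(w)-\tau c(u)-d\le\tau\big(c(w)-c(0)\big)-\nabla c(0)x-d.
$$

The upper limit of the right side is $p^*-\kappa^*-\nabla c(0)x^*$, which is finite and independent of $w$. Take $w=\pm se_j$, where $e_j$ is a unit coordinate vector, divide by $s>0$, and let $s\to\infty$. □

## 3. Applications.

We now recover Lemmas 3.1 and 3.2 of [1] by substituting quadratic functions into Lemma 2.1.

### 3.1. Quadratically constrained problems.

Let

$$
c(x)=\tfrac12x^TQ^0x+q^Tx,\qquad a_i(x)=\tfrac12x^TQ^ix+(Ax-b)_i,\quad i=1,\dots,m, \tag{3.1}
$$

where $Q^0,-Q^1,\dots,-Q^m$ are symmetric and positive semidefinite.

**Lemma 3.1.** *For the functions* (3.1), *any asymptotic solution of* (2.3) *with $\kappa^*>0$ satisfies $Ax^*\ge0$ and $Q^ix^*=0$ for $i=0,\dots,m$. It also satisfies at least one of*

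$$
b^Ty^*+\limsup_{k\to\infty}\sum_{i=1}^m\frac{y_i^k\,(x^k)^TQ^ix^k}{2(\tau^k)^2}>0 \tag{3.2}
$$

*and*

$$
q^Tx^*<0. \tag{3.3}
$$

*Condition* (3.2) *implies that* (2.1) *is infeasible, and condition* (3.3) *implies that* (2.2) *is infeasible.*

*Proof.* The left side of (3.2) is $p^*$. Moreover, $d^k=-q^Tx^k-(x^k)^TQ^0x^k/\tau^k\le-q^Tx^k$, so $d^*>0$ implies (3.3). Lemma 2.1 therefore gives the alternative and the primal conclusion. It also shows that

$$
\nabla_xL(w,v)x^*=w^T\Big(Q^0-\sum_{i=1}^mv_iQ^i\Big)x^*-v^TAx^*+q^Tx^*
$$

is bounded above on $R^n\times R^m_+$. The coefficient of $w$ must then vanish for every $v\ge0$, so $Q^ix^*=0$ for all $i$. Boundedness in $v$ now gives $Ax^*\ge0$. Consequently $\nabla_xL(w,v)x^*\le q^Tx^*$ for all $w$ and all $v\ge0$, and (3.3) excludes a dual feasible point. □

### 3.2. Quadratic problems with linear constraints.

When the constraints are linear, both tests involve only the limit point, and the certificates take the form familiar from Farkas's lemma.

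**Lemma 3.2.** *Let $Q^1=\dots=Q^m=0$ in* (3.1). *Then any asymptotic solution of* (2.3) *with $\kappa^*>0$ satisfies*

$$
A^Ty^*=0,\qquad y^*\ge0,\qquad Q^0x^*=0,\qquad Ax^*\ge0,
$$

*and at least one of $b^Ty^*>0$ and $q^Tx^*<0$. In the first case* (2.1) *is infeasible, and in the second case* (2.2) *is infeasible.*

*Proof.* By (2.6), the affine function $w\mapsto(y^*)^T(Aw-b)$ is bounded above, so $A^Ty^*=0$. The remaining assertions are those of Lemma 3.1. □
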